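\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\bs X}
\newcommand{\bA}{\bs A}
\newcommand{\bG}{\bs G}
\newcommand{\bI}{\bs I}
\newcommand{\bP}{\bs P}
\newcommand{\bT}{\bs T}
\newcommand{\bSig}{\bs\Sigma}
\newcommand{\bb}{\bs\beta}
\newcommand{\by}{\bs y}
\newcommand{\ba}{\bs a}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bxi}{\bs\xi}
\newcommand{\bal}{\bs\alpha}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathsf e}

\begin{document}

\title{The Computational Price of Missing Samples in Super-Resolution Sparse Spectral Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex penalties can select the frequencies of a sparse signal without the coherence conditions that convex methods need, provided that the right solution can be found. We determine how long it takes to find it. Suppose $k$ sinusoids are observed in Gaussian noise on a record of length $M$ from which $m$ arbitrary samples are missing, and let $\rho=km/M$. On the Fourier grid, a random deletion algorithm matches exhaustive search in selection and prediction in time $M^{O(1+\rho)}$, with no assumption on coherence, eigenvalues or dynamic range. A second algorithm selects frequencies on arbitrarily fine grids. Its signal-strength requirement does not depend on the missing samples, and its exponent is still $\rho$, up to logarithms of the grid size and the signal-to-noise ratio. Under the randomized exponential time hypothesis, the first exponent is optimal up to a constant factor and the second up to these logarithms. The second lower bound holds even for screening to any constant multiple of $k$ candidates. Worst-case polynomial-time selection thus ends at the scale $km\asymp M$ of the uncertainty principle.
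\end{abstract}

\section{Introduction}
Spectral selection asks which frequencies are present in a signal observed in noise at finitely many time points. In astronomy, radar and many other areas the record has gaps, and the analyst does not choose where they fall. The task then becomes a sparse regression on a coherent Fourier dictionary.

She, Wang, Li and Wu \cite{gist} proposed group iterative spectrum thresholding (GIST) with an $l_0+l_2$ penalty for this problem, together with a screening variant. Their selection theorem needs essentially no coherence condition. It asserts that an estimate with the correct support \emph{exists} among those that the iteration can produce. It leaves open whether such an estimate can be \emph{found}, by GIST or by any other method, much faster than by trying every support.

Coherence has two sources here. (a) A fine frequency grid makes neighboring atoms nearly parallel. (b) Missing samples correlate atoms that are far apart in frequency. The first effect is usually much larger, but once the signal is strong enough to be resolved, it is the second that determines the running time.

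In this paper we show that the cost is governed by the number of frequencies times the fraction of samples missing, $\rho=km/M$. For instance, let $k=M^a$ and $m=M^b$, with polynomially bounded grid size and signal-to-noise ratio (SNR). Among instances in which the spectrum is identifiable and strong enough to be resolved, the worst-case cost of selection is
\begin{equation}\label{phase}
M^{O(1)}\ \text{ if } a+b<1,\qquad\quad \exp\big(M^{a+b-1+o(1)}\big)\ \text{ if } a+b>1.
\end{equation}
The upper bounds are unconditional, and the lower bound assumes the randomized exponential time hypothesis (ETH). Exhaustive search takes time $\exp(M^{a+o(1)})$.

Section \ref{sec:model} sets up the model and reviews earlier work. Section \ref{sec:alg} gives the algorithms and their statistical guarantees. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} concludes. All proofs are in the Appendices.

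\section{Model Setup and the Missing-Sample Challenge}\label{sec:model}
We use the complex-valued form of the model of \cite{gist}, with integer sampling times. Write $\ee(u)=\exp(2\pi i u)$. The signal is observed on an \emph{arbitrary} set $\Omega\subset\{0,\dots,M-1\}$ with $|\Omega|=M-m$ and $1\le m<M$. The frequency grid is $\cF=\{0,1/D,\dots,(D-1)/D\}$, where $D$ is a multiple of $M$. We call $D=M$ the \emph{Fourier grid}; super-resolution means $D\gg M$. The data are
\begin{equation}\label{model}
\by=\bX\bb^*+\bxi,\qquad \bX=\big[M^{-1/2}\,\ee(ft)\big]_{t\in\Omega,\ f\in\cF},
\end{equation}
where $\bxi$ has i.i.d.\ circular complex Gaussian entries of variance $\sigma^2$. The support $S$ of $\bb^*$ has known size $k<M$. Put
\[
\beta_{\min}=\min_{f\in S}|\beta_f^*|,\qquad \bSig=\bX^H\bX,\qquad \nu=m/M,\qquad \rho=k\nu .
\]
For $U\subset\cF$, let $\bX_U$ consist of the columns in $U$, let $\bSig_U=\bX_U^H\bX_U$, and let $\mathrm{RSS}(U)$ be the residual sum of squares of $\by$ on $\bX_U$. Unlabeled norms are Euclidean or spectral. The complete noiseless signal is $x(t)=M^{-1/2}\sum_f\beta_f^*\ee(ft)$.

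Our benchmark is exhaustive search. We say that it \emph{succeeds} if $S$ is the unique minimizer of $\mathrm{RSS}$ among sets of size $k$. This requires $\bX_S$ to have full column rank.

To see why $\rho$ matters, take $D=M=q^2$ and remove the $q$ samples at multiples of $q$. The $q$ atoms with frequencies $0,1/q,\dots,(q-1)/q$ then sum to zero on $\Omega$. Exact collinearity can therefore occur at $\rho=1$, although almost all samples are present. Donoho and Stark \cite{ds} showed that on the Fourier grid the noiseless spectrum is unique when $\rho<1/2$. The mutual coherence is at most $m/(M-m)$, so the usual guarantees for $l_1$ methods \cite{det} apply when $\rho$ is a small constant.

Existing efficient methods go beyond this range by assuming more about the samples or by giving up statistical accuracy. Random sampling patterns are treated in \cite{crt,tang,bimn}. Signals with unseparated frequencies can be denoised from a complete record \cite{ost}, or learned from samples that the algorithm chooses \cite{ccsw}. Kelner \emph{et al.} \cite{kkmr} handle designs with a few outlying eigenvalues, with a sample size that grows with their number.

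On the negative side, sparse approximation is NP-hard \cite{nat}, and there is fine-grained evidence that exhaustive search is nearly optimal for general designs \cite{gv}. \c{C}ivril \cite{civril} asked whether coherence $O(1/k)$ is necessary for efficient algorithms, and derived hardness at coherence $k^{-1+\epsilon}$ from Unique Games. These results use specially built dictionaries, and they do not give the running time as a function of coherence.

The closest antecedents of our arguments come from other fields. Without noise, an exponent of order $km/M$ is familiar from Prange's information set decoding \cite{prange}. The same idea underlies RANSAC \cite{ransac} and is related to Karger's sampling bounds for matroids \cite{karger}. The difficulty here is to make it tolerate noise when $\bX_S$ is arbitrarily ill-conditioned. Our lower bounds draw on the ETH-hardness of $k$-SUM \cite{pw} and on the hardness of reconstructing arrays from line sums \cite{ij,ggp}. For the latter we need an embedding of nearly linear size.

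\section{Random Deletion Framework}\label{sec:alg}
Both algorithms build a list $\cL$ of candidate supports and return the one with the least RSS. Their running times count arithmetic operations.

\subsection{Deleting atoms}
Let $D=M$, and let $\bA=[M^{-1/2}\ee(-ft)]$ be the $M\times m$ matrix indexed by $f\in\cF$ and $t\notin\Omega$. Denote its rows by $\ba_f^H$, and let $\bA_U$ consist of the rows in $U$. Then
\begin{equation}\label{frame}
\bSig=\bI-\bA\bA^H,\qquad \bA^H\bA=\bI,\qquad \|\ba_f\|^2=\nu .
\end{equation}
All collinearity lies in an $m$-dimensional null space, which is spread evenly over the atoms. Deleting about $m\log M$ random atoms removes it. Such a deletion spares every true atom with probability $M^{-O(\rho)}$.

Sparing $S$ can leave up to $2\rho$ ill-conditioned directions, and least squares may have enormous variance along them. We show that $O(1+\rho)$ further deletions confine all large variances to \emph{true} atoms. An atom with a large variance should therefore be kept, and the others can be ranked by their estimated coefficients.

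In the algorithms, a \emph{random deletion} is a set $I$ that contains each frequency of the Fourier grid independently with probability $1-M^{-32\nu}$.

\begin{algorithm}
\caption{Selection on the Fourier grid.}\label{alg1}
\begin{algorithmic}
\STATE \textbf{given} $\bX$, $\by$, $k$, and $\delta\in(0,1/4)$.
\STATE 1) If $\nu>1/32$, let $\cL$ contain all sets of size $k$ and go to 3).
\STATE 2) Draw $\lceil 2M^{32\rho}\log(1/\delta)\rceil$ independent random deletions.
\FOR{each drawn $I$ and each $J\subset\cF$ with $|J|\le\lceil8\rho\rceil$}
\STATE 2.1) $K\leftarrow\cF\setminus(I\cup J)$. Skip this pair if $\bSig_K$ is singular.
\STATE 2.2) $\tilde\bb\leftarrow\bSig_K^{-1}\bX_K^H\by$, and $v_f\leftarrow(\bSig_K^{-1})_{ff}$ for $f\in K$.
\STATE 2.3) Give $f\in K$ the score $+\infty$ if $v_f>2$ and $|\tilde\beta_f|$ otherwise. Give $f\notin K$ the score $-1$.
\STATE 2.4) Add to $\cL$ a set of $k$ frequencies with the highest scores.
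\ENDFOR
\STATE 3) \textbf{deliver} $\hat S\in\arg\min_{U\in\cL}\mathrm{RSS}(U)$ and a least-squares fit $\hat\bb$ on $\hat S$.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical analysis}
\begin{theorem}\label{th1}
Let $D=M$. Algorithm \ref{alg1} runs in time $M^{40\rho+O(1)}\log(1/\delta)$. For every $\Omega$ and every $k$-sparse $\bb^*$, the following hold with probability at least $1-4\delta$.\\
(i) For an absolute constant $C$,
\begin{equation}\label{risk}
\|\bX\hat\bb-\bX\bb^*\|^2\le C\sigma^2k\log\frac{eM}{k\delta}.
\end{equation}
(ii) If $\bX_S$ has full column rank and
\begin{equation}\label{bmin}
\beta_{\min}>\sigma\sqrt{8\log(M/\delta)},
\end{equation}
then $S\in\cL$. Hence, under \eqref{bmin}, $\hat S=S$ whenever exhaustive search succeeds.
\end{theorem}

Up to constants, \eqref{risk} and \eqref{bmin} are the familiar bounds for an \emph{orthogonal} design. Neither involves the smallest eigenvalue of $\bSig_S$ or the largest amplitude, and the algorithm does not need $\sigma$. The proof uses only \eqref{frame}, so it covers every equal-norm tight frame.

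\emph{Remark.} The list may be scored by any criterion. If the global minimizer of the $l_0+l_2$ objective of \cite{gist} has support $S$, then scoring $\cL$ by that objective returns it whenever $S\in\cL$.

\subsection{Super-resolution}
A fine grid can be viewed as a record of length $D$ with almost all samples missing, but then Theorem \ref{th1} gives nothing better than exhaustive search. Instead, we apply a taper, as in sparse Fourier transforms \cite{hikp}, to make the signal nearly sparse on the Fourier grid. Random deletion then gives a list of completed records. From each one we read off frequencies by a ridge-type score, in the manner of Capon \cite{capon}.

Let $M_0=\lfloor M/4\rfloor$, $\bs\psi(f)=M_0^{-1/2}[\ee(ft)]_{0\le t<M_0}$ and $\bs\Psi=[\bs\psi(f)]_{f\in S}$. Define
\[
\theta_0=\min_{\|\bv\|=1}\|\bs\Psi\bv\|,\qquad
\theta_1=\min_{f\in\cF\setminus S}\mathrm{dist}\big(\bs\psi(f),\mathrm{range}\,\bs\Psi\big).
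\]
These numbers measure how well $S$ can be resolved from consecutive samples. They do not depend on $\Omega$. Given a bound $B\ge\|\bb^*\|_1$, set
\[
L=\log\big(D(2+B/\sigma)\big),\qquad k'=27kL,\qquad \epsilon=12\sigma\sqrt{\log(M/\delta)}.
\]
The taper is $w(t)=\omega(t/M)$, where $\omega(u)=\Pr\{u+Z/\sqrt{512L}\in[1/8,7/8]\}$ and $Z$ is standard normal. For a record $h$ of length $M$, define
\[
\bT(h)=\frac{\sqrt M}{M_0}\big[h(\lfloor M/2\rfloor+i-j)\big]_{0\le i,j<M_0}.
\]
Below, $\bA$ is still the matrix for the Fourier grid, the DFT is unitary of length $M$, and $^+$ denotes the pseudoinverse.

\begin{algorithm}
\caption{Selection on a fine grid.}\label{alg2}
\begin{algorithmic}
\STATE \textbf{given} $\bX$, $\by$, $k$, $\sigma$, $B$, and $\delta\in(0,1/4)$.
\STATE 1) If $\nu>1/32$, let $\cL$ contain all sets of size $k$ and go to 4).
\STATE 2) $\bs z\leftarrow$ DFT of the record equal to $w(t)y_t$ on $\Omega$ and $0$ elsewhere.
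\STATE 3) Draw $\lceil 2M^{32k'\nu}\log(1/\delta)\rceil$ independent random deletions.
\FOR{each drawn $I$}
\STATE 3.1) Let $\bP$ project onto the eigenvectors of $\bA_I^H\bA_I$ with eigenvalue at least $4\nu$. Skip $I$ if $\dim\ker\bP>2k'\nu$.
\STATE 3.2) $\bu_1\leftarrow-(\bA_I\bP)^+\bs z_I$.
\FOR{each $\bu_2$ in a $\sigma$-net of the ball of radius $B$ in $\ker\bP$}
\STATE 3.3) $\hat\bal\leftarrow\bs z+\bA(\bu_1+\bu_2)$, $\ \hat x\leftarrow$ inverse DFT of $\hat\bal$, $\ \hat\bT\leftarrow\bT(\hat x)$.
\STATE 3.4) Add to $\cL$ the $k$ frequencies in $\cF$ with the smallest $\phi(f)=\min_{\bv}\{\|\bs\psi(f)-\hat\bT\bv\|^2+\epsilon^2\|\bv\|^2\}$.
\ENDFOR
\ENDFOR
\STATE 4) \textbf{deliver} $\hat S\in\arg\min_{U\in\cL}\mathrm{RSS}(U)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th2}
Algorithm \ref{alg2} runs in time $D^{O(1)}\exp(O(\rho L^2))\log(1/\delta)$. For every $\Omega$, if
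\begin{equation}\label{sr}
\theta_0\theta_1\beta_{\min}>24\,\sigma\sqrt{\log(M/\delta)},
\end{equation}
then $S\in\cL$ with probability at least $1-2\delta$. On this event, $\hat S=S$ whenever exhaustive search succeeds.
\end{theorem}

No frequency separation is assumed. For a fixed number $k$ of adjacent grid frequencies, $\theta_0\theta_1$ is of order $(M/D)^{2k-1}$. This is the scaling of the super-resolution limit for complete data \cite{dn}.

\section{Computational Lower Bounds}\label{sec:lower}
The randomized ETH states that for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. In this section, algorithms may be randomized, and they receive the data rounded to polynomially many bits. Probabilities refer to both the noise and the algorithm.

We call an instance \emph{regular} if exhaustive search succeeds with probability at least $0.99$ and the signal-strength condition holds with $\delta=0.01$. That condition is \eqref{bmin} in part (i) below and \eqref{sr} in part (ii). On regular instances, the corresponding algorithm of Section \ref{sec:alg} returns $S$ with probability at least $0.95$.

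\begin{theorem}\label{th3}
Assume the randomized ETH, and fix rational $a,b\in(0,1)$.\\
(i) \textbf{Selection.} Let $a+b\ge1$. There are $c,\kappa_0>0$ such that the following holds for every integer $\kappa\ge\kappa_0$, with $\bar\rho=\kappa M^{a+b-1}$. No algorithm running in time $O(M^{c\bar\rho})$ returns $S$ with probability at least $2/3$ on all regular instances with $D=M$, $k\le\kappa M^a$ and $m\le M^b$.\\
(ii) \textbf{Screening.} Let $a+b>1$, let $D$ be any fixed positive integer power of $M$, and let $\vartheta\ge1$. There is $c>0$ such that no algorithm running in time $O(\exp(cM^{a+b-1}))$ returns, with probability at least $2/3$, a set of at most $\vartheta k$ frequencies containing $S$, on all regular instances with
\[
k\le M^a,\quad m\le M^b,\quad \sigma=D^{-3},\quad 1\le\beta_f^*\le1/c\ \ (f\in S),\quad \bSig_S\succeq c\bI .
\]
\end{theorem}

Part (i) shows that the exponent in Theorem \ref{th1} is optimal up to a constant factor. On the line $a+b=1$, the degree of the best polynomial running time grows linearly with $km/M$. In particular, selection has no polynomial-time algorithm once $k$ times the coherence is allowed to be unbounded, even for Fourier dictionaries.

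The instances in part (i) have a large dynamic range. Those in part (ii) have comparable amplitudes, well-conditioned true atoms and polynomial SNR. For them $L=O(\log M)$, so part (ii) and Theorem \ref{th2} together give \eqref{phase}.

\emph{Remark.} The experiments in \cite{gist} suggest that screening is safe when it retains about three times the true number of atoms. By part (ii), no efficient screening rule has such a guarantee for all sampling patterns, whatever constant replaces three.

\section{Conclusions}\label{sec:concl}
The coherence requirement can be removed from spectral selection without raising the order of the required signal strength. The price is a running time whose exponent is $km/M$, up to logarithmic factors, and under the randomized ETH this price cannot be avoided. For signals strong enough to be resolved, refining the grid affects the exponent only through logarithms of the grid size and the SNR.

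These are worst-case results, and the constants have not been optimized for practical use. The lower bounds concern selection and screening. They do not rule out a fast estimator that predicts well without locating the frequencies. That question, the logarithmic gap on fine grids, and non-integer sampling times are left for future work.

\appendices
\section{Proof of Theorem \ref{th1}}
If $\nu>1/32$, the list has at most $M^k\le M^{32\rho}$ members and contains $S$. Then only the last step of the proof below is needed, with $U=S$. Otherwise $M\ge32$, and there are at most $2M^{8\rho+1}$ sets $J$ for each draw, which gives the running time. From now on let $\nu\le1/32$.

\begin{lemma}\label{lem:del}
Let $S$ be any subset of the Fourier grid. There is a subspace $W\subset\mathbb C^m$ of codimension $d\le2|S|\nu$ such that, with probability at least $\frac12M^{-32|S|\nu}$, a random deletion $I$ satisfies
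\begin{equation}\label{good}
I\cap S=\emptyset,\qquad \|\bA_I\bv\|^2\ge4\nu\|\bv\|^2\quad\text{for all }\bv\in W.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $W$ be spanned by the eigenvectors of $\bA_S^H\bA_S$ with eigenvalue at most $1/2$. The trace of this matrix is $|S|\nu$, so $d\le2|S|\nu$. Let $\bs b_f$ be the projection of $\ba_f$ onto $W$. Then $\|\bs b_f\|^2\le\nu$, and $\sum_{f\notin S}\bs b_f\bs b_f^H\succeq\frac12\bI$ on $W$.

The event $I\cap S=\emptyset$ has probability $M^{-32|S|\nu}$. Condition on it, and assume $W\ne\{0\}$. Put $\gamma=32\nu\log M\le\log M$ and $p=1-e^{-\gamma}\le\gamma$. The matrices $\bs Y_f=1_{f\in I}\,\bs b_f\bs b_f^H$, $f\notin S$, remain independent. By \cite[Theorem 3.6]{tropp}, independent Hermitian matrices satisfy, for all $\lambda>0$ and $t$,
\[
\Pr\Big\{\lambda_{\min}\Big(\sum_f\bs Y_f\Big)\le t\Big\}\le e^{\lambda t}\,\mathrm{tr}\exp\Big(\sum_f\log\mathbb E\,e^{-\lambda\bs Y_f}\Big).
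\]
Take $\lambda=(1+\gamma)/\nu$ and $t=4\nu$. The function $g(s)=\log(1-p+pe^{-\lambda s})$ is convex, with $g(0)=0$ and $g(\nu)=-\gamma+\log(1+p/e)\le-\gamma/2$. Hence $g(s)\le-\gamma s/(2\nu)$ on $[0,\nu]$, and
\[
\sum_{f\notin S}\log\mathbb E\,e^{-\lambda\bs Y_f}\preceq-\frac{\gamma}{2\nu}\sum_{f\notin S}\bs b_f\bs b_f^H\preceq-(8\log M)\bI\quad\text{on }W.
\]
The conditional failure probability is at most $e^{4+4\gamma}M^{-7}\le e^4M^{-3}<1/2$.
\end{IEEEproof}

The next lemma uses a maximum-volume exchange argument, a standard device in subset selection (see, e.g., \cite{ab}).

\begin{lemma}\label{lem:var}
Suppose that $|S|\le k$, $\bSig_S$ is nonsingular, and \eqref{good} holds. There is a set $J$ with $|J|\le s:=\lceil8\rho\rceil$ such that $K=\cF\setminus(I\cup J)$ contains $S$, $\bSig_K$ is nonsingular, and $(\bSig_K^{-1})_{ff}\le2$ for all $f\in K\setminus S$.
\end{lemma}
\begin{IEEEproof}
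For $E\subset\cF$, write $\bG_E=\bA_E^H\bA_E$ and $K=\cF\setminus E$. By \eqref{frame}, $\bSig_K=\bI-\bA_K\bA_K^H$ and $\bG_E=\bI-\bA_K^H\bA_K$. So $\bSig_K$ is nonsingular exactly when $\bG_E$ is, and in that case
\begin{equation}\label{wood}
\bSig_K^{-1}=\bI+\bA_K\bG_E^{-1}\bA_K^H .
\end{equation}
Let $R=\cF\setminus(S\cup I)$. If $|R|\le s$, take $J=R$. Otherwise choose $J\subset R$ of size $s$ to maximize $\det\bG_{I\cup J}$. The maximum is positive, because $\bA_{I\cup R}$ has rank $m$, $\bA_I$ has rank at least $m-d$, and $s\ge d$.

Put $E=I\cup J$ and $\ell_f=\ba_f^H\bG_E^{-1}\ba_f$. For $f\in E$, these numbers are the diagonal entries of the orthogonal projector onto the range of $\bA_E$. That projector is the sum of the projector onto $\bA_EW$ and a projector of rank $d$. By \eqref{good}, the diagonal entries of the first summand satisfy
\[
\sup_{0\ne\bv\in W}\frac{|\ba_f^H\bv|^2}{\|\bA_E\bv\|^2}\le\frac14 .
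\]
Therefore $\sum_{f\in J}\ell_f\le s/4+d\le s/2$, and some $j\in J$ has $\ell_j\le1/2$.

Replacing $j$ by any $f\in R\setminus J$ multiplies the determinant by $(1+\ell_f)(1-\ell_j)+|\ba_j^H\bG_E^{-1}\ba_f|^2$. This factor is at most $1$, so $1+\ell_f\le2$. Since $R\setminus J=K\setminus S$, the claim follows from \eqref{wood}.
\end{IEEEproof}

We now prove the theorem. If $\bX_S$ is rank deficient, replace $\bb^*$ by a sparser vector with the same $\bX\bb^*$ and linearly independent support columns. This leaves (i) unchanged. By Lemma \ref{lem:del}, some draw satisfies \eqref{good} with probability at least $1-\delta$. Fix such a draw and the set $K$ of Lemma \ref{lem:var}. Both are independent of the noise.

As $S\subset K$, we have $\tilde\bb=\bb_K^*+\bs\zeta$, where $\zeta_f$ is circular Gaussian with variance $\sigma^2v_f$. Let $K_0=\{f\in K:v_f\le2\}$, and let $U$ be the set added in step 2.4). Every frequency with infinite score lies in $S$, and hence also in $U$. If $S\not\subset U$, then $U\subset K$, and we can match the elements $f\in S\setminus U$ to distinct elements $f'\in U\setminus S$. Both $f$ and $f'$ lie in $K_0$, and
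\begin{equation}\label{pair}
|\beta_f^*|\le|\zeta_f|+|\tilde\beta_f|\le|\zeta_f|+|\tilde\beta_{f'}|=|\zeta_f|+|\zeta_{f'}| .
\end{equation}
With probability at least $1-\delta$, $|\zeta_f|^2\le2\sigma^2\log(M/\delta)$ for all $f\in K_0$. Then \eqref{pair} contradicts \eqref{bmin}, which proves (ii).

For (i), note that $\mathbb E\exp(|\zeta_f|^2/4\sigma^2)\le2$ on $K_0$. By the inequalities of Jensen and Markov, with probability at least $1-\delta$, every $V\subset K_0$ with $|V|\le2k$ satisfies
\[
\exp\Big(\frac{\|\bs\zeta_V\|^2}{8k\sigma^2}\Big)\le1+\frac1{2k}\sum_{f\in K_0}\big(e^{|\zeta_f|^2/4\sigma^2}-1\big)\le1+\frac{M}{2k\delta}.
\]
Let $\bs h_0=-\bX_{S\setminus U}\bb^*_{S\setminus U}$. Since $\|\bX\|\le1$, \eqref{pair} gives $\|\bs h_0\|^2\le16\sigma^2k\log(1+M/(2k\delta))$.

Finally, let $\bs h=\bX(\hat\bb-\bb^*)$. Let $Z_*$ be the largest norm of the projection of $\bxi$ onto the range of $\bX_{V\cup S}$, over $|V|=k$. Each such projection $\bs\Pi$ has $\mathbb E\exp(\|\bs\Pi\bxi\|^2/2\sigma^2)\le4^k$. So $Z_*^2\le2\sigma^2\log\big(4^k\binom Mk/\delta\big)$ with probability at least $1-\delta$. From $\mathrm{RSS}(\hat S)\le\mathrm{RSS}(U)$ we get $\|\bxi-\bs h\|\le\|\bxi-\bs h_0\|$, and hence
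\[
\|\bs h\|^2-2Z_*\|\bs h\|\le\|\bs h_0\|^2+2Z_*\|\bs h_0\| .
\]
It follows that $\|\bs h\|\le\|\bs h_0\|+2Z_*$, which proves \eqref{risk}.

\section{Proof of Theorem \ref{th2}}
If $\nu>1/32$, the list contains $S$ and has at most $D^k\le e^{32\rho L}$ members. Let $\nu\le1/32$, so that $M\ge32$. A cubic lattice gives a net with at most $(3+2\sqrt MB/\sigma)^{4k'\nu}=\exp(O(\rho L^2))$ points. Also $M^{32k'\nu}=\exp(O(\rho L^2))$, and step 3.4) consists of $D$ ridge regressions. This gives the running time.

\emph{The taper.} We have $0\le\omega\le1$ and $\Pr\{|Z|/\sqrt{512L}\ge1/8\}\le2e^{-4L}$. Thus $1-\omega\le2e^{-4L}$ on $[1/4,3/4]$, and $\sum_{l\ne0}\omega(u+l)\le2e^{-4L}$ for $u\in[0,1]$. The Fourier transform satisfies $|\hat\omega(s)|\le e^{-s^2/(26L)}$. For any real $f$, Poisson summation gives
\[
\sum_{l\in\mathbb Z}\omega(u+l)\,\ee(fM(u+l))=\sum_{j\in\mathbb Z}\hat\omega(j-fM)\,\ee(ju).
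\]
The terms with $|j-fM|>13L$ contribute at most $e^{-4L}$. Taking $u=t/M$, we see that $w(t)\ee(ft)$ is uniformly within $3e^{-4L}$ of a combination of at most $27L$ exponentials from the Fourier grid.

The DFT of the complete tapered signal $wx$ is therefore $\bal=\bal'+\bal''$, where $\bal'$ has a support $S'$ with $|S'|\le k'$, and $\|\bal''\|\le3Be^{-4L}\le\sigma/10$. Also $\|\bal\|\le B$.

\emph{Completing the record.} Put $\bu^*=\bA^H\bal$. Then $\bs z=\bal-\bA\bu^*+\bs g$, where $\bs g$ is circular Gaussian with covariance at most $\sigma^2\bI$. By Lemma \ref{lem:del}, with probability at least $1-\delta$ some draw $I$ satisfies \eqref{good} for $S'$. For this draw, the min-max principle gives $\dim\ker\bP\le2k'\nu$.

We have $\bs z_I=-\bA_I\bu^*+\bal''_I+\bs g_I$, and the ranges of $\bA_I\bP$ and $\bA_I(\bI-\bP)$ are orthogonal. Hence $\bu_1=\bP\bu^*-(\bA_I\bP)^+(\bal_I''+\bs g_I)$. Choose $\bu_2$ in the net within $\sigma$ of $(\bI-\bP)\bu^*$, and put $\bs R=\bA(\bA_I\bP)^+$. Then
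\[
\hat\bal-\bal=(\bs g-\bs R\bs g_I)-\bs R\bal_I''+\bA\big(\bu_2-(\bI-\bP)\bu^*\big).
\]
The rows of $\bs R$ have norm at most $\sqrt\nu/\sqrt{4\nu}=1/2$. Each entry of the first term thus has standard deviation at most $3\sigma/2$. The other two terms contribute at most $\sigma/20+\sqrt\nu\,\sigma<\sigma/2$ to each entry. So, with probability at least $1-\delta$,
\[
\|\hat\bal-\bal\|_\infty\le2\sigma\sqrt{\log(M/\delta)}=\epsilon/6 .
\]
The matrix $\bT(\hat x-wx)$ is a submatrix of a circulant whose norm is $(M/M_0)\|\hat\bal-\bal\|_\infty\le5\epsilon/6$. Since $\bT$ uses only times in $[M/4,3M/4]$, we also have $\|\bT(wx-x)\|\le2Be^{-4L}\le\epsilon/6$. Therefore $\|\hat\bT-\bT(x)\|\le\epsilon$.

\emph{Reading off the frequencies.} We have $\bT(x)=\bs\Psi\,\mathrm{diag}\big(\beta_f^*\ee(f\lfloor M/2\rfloor)\big)\bs\Psi^H$. If $f\in S$, then $\bs\psi(f)=\bT(x)\bv$ for some $\bv$ with $\|\bv\|\le1/(\theta_0\beta_{\min})$. So $\phi(f)\le2\epsilon^2/(\theta_0\beta_{\min})^2$. If $f\notin S$, then every $\bv$ satisfies
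\[
\theta_1\le\|\bs\psi(f)-\bT(x)\bv\|\le\|\bs\psi(f)-\hat\bT\bv\|+\epsilon\|\bv\|,
\]
so $\phi(f)\ge\theta_1^2/2$. Condition \eqref{sr} says that $\theta_0\theta_1\beta_{\min}>2\epsilon$. Step 3.4) therefore adds $S$ to $\cL$.

\section{Proof of Theorem \ref{th3}}
\subsection{Preliminaries}
Calabro \emph{et al.} \cite{cikp} showed that if 3-SAT with at most one solution has randomized $2^{\varepsilon n}$-time algorithms for every $\varepsilon>0$, then so does 3-SAT. The sparsification lemma \cite{ipz} writes a 3-CNF, in time $2^{\varepsilon n}n^{O(1)}$, as a disjunction of at most $2^{\varepsilon n}$ 3-CNFs on the same variables, in each of which every variable occurs $O_\varepsilon(1)$ times.

The randomized ETH thus provides constants $c_1>0$ and $\Delta$ with the following property. \emph{No algorithm running in time $O(2^{c_1n})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF in which each of the $n$ variables occurs at most $\Delta$ times.} Fix such a formula, with $n$ large.

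We first convert it to an exact cover problem. The elements are the variables $v$, the clauses $C$, and the triples $(v,C,s)$ with $v\in C$ and $s\in\{0,1\}$. For each variable $v$ and value $s$ there is a set $\{v\}\cup\{(v,C,1-s):C\ni v\}$. For each clause $C$ and each satisfying assignment $\alpha$ of its variables there is a set $\{C\}\cup\{(v,C,\alpha_v):v\in C\}$. Exact covers correspond bijectively to solutions of the formula, so there is exactly one. There are $\Theta(n)$ sets, each of bounded size, and each element lies in at most $7$ of them.

In both parts we take $\sigma=D^{-3}$ and prove the following separation property:
\begin{equation}\label{margin}
\|\bb\|_0\le k\ \text{ and }\ \|\bX(\bb-\bb^*)\|\le D^{-2}\quad\Longrightarrow\quad\mathrm{supp}\,\bb=S .
\end{equation}
Exhaustive search then succeeds whenever $\|\bxi\|<D^{-2}/2$, which has probability at least $1-4/D$. We also show that $\bX\bb^*$ can be computed without solving the formula. The rounded data can then be simulated in time $D^{O(1)}$, up to a negligible error in total variation.

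On the Fourier grid, $\bSig$ is a projector. So if $\bb$ and $\bb^*$ are supported on that grid, the hypothesis of \eqref{margin} gives a vector $\bb'$ on the same grid with
\begin{equation}\label{close}
\bb'-\bb^*\in\mathrm{range}\,\bA,\qquad \|\bb-\bb'\|_1\le D^{-3/2}<1/10 .
\end{equation}

\subsection{Part (i)}
For an integer $\ell$, put
\[
h=\lfloor2^{\ell b/(1-b)}\rfloor,\qquad M=2^\ell h,\qquad r=\lfloor\kappa M^a/2^\ell\rfloor .
\]
Let $\kappa\ge2$. For large $\ell$ we have $r\le h\le M^b$ and $r\ell\asymp\bar\rho\log M$, with constants depending only on $a,b$. Take the least such $\ell$ for which $r\ell$ is at least the number of sets. Then $\bar\rho\log M=O(n)$, with a constant independent of $\kappa$.

Read the incidence vector of each set as an integer in base $8$. No carries occur in subset sums, so exact covers are the subsets with sum $\tau=(11\cdots1)_8$. Split the sets into $r$ groups of size at most $\ell$. Let $\Lambda_i$ be the set of subset sums of group $i$, enlarged to exactly $2^\ell$ distinct integers by adding numbers greater than $\tau$. Then subtract $\tau$ from every member of $\Lambda_1$. There is exactly one choice of $\lambda_i^*\in\Lambda_i$ with $\sum_i\lambda_i^*=0$.

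Let the missing times be the nonzero multiples of $2^\ell$, so that $m=h-1\le M^b$. Divide the frequencies $j/M$ into $h$ classes according to $j\bmod h$. The range of $\bA$ consists of the vectors that are constant on each class and sum to zero.

Let $\bb^0$ list $\Lambda_i$ on class $i$ for $i\le r$, and vanish on the other classes. Obtain $\bb^*$ by subtracting $\lambda_i^*$ on class $i$ for $i\le r$. Then $\bX\bb^*=\bX\bb^0$ is computable, $\beta_{\min}\ge1$, and $k=r(2^\ell-1)\le\kappa M^a$.

To prove \eqref{margin}, take $\bb'$ from \eqref{close}. It equals $\bb^0-u_i$ on class $i$, where $\sum_{i\le h}u_i=0$. In each of the first $r$ classes, at most one entry of $\bb'$ has modulus below $1/2$. Since $\bb$ is $k$-sparse, it has exactly one zero in each of these classes, say at $\lambda_i\in\Lambda_i$, and it vanishes on all other classes. Hence
\[
\Big|\sum_{i\le r}\lambda_i\Big|\le\sum_{i\le r}|\lambda_i-u_i|+\sum_{i>r}|u_i|<1/10 .
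\]
The left side is an integer, so $\lambda_i=\lambda_i^*$ for all $i$. This proves \eqref{margin}, and the instance is regular.

The support $S$ reveals the numbers $\lambda_i^*$ and hence the exact cover. An algorithm as in (i) would solve the formula in time $O(M^{c\bar\rho})+M^{O(1)}=2^{O(cn)}+2^{O(n/\kappa)}$. This is impossible for small $c$ and large $\kappa$.

\subsection{Part (ii)}
Fix an integer $g$ with $\log_2(6\vartheta)/g<c_1/2$, and an odd integer $d\ge3$ with $d/(d-1)<b/(a+b-1)$. The latter exists because $a<1$. Implied constants may depend on $g$, $d$ and $\Delta$. We will build an instance whose spectrum displays the values of $g$ chosen variables in many places.

\emph{Step 1: orientations.} Consider a graph with positive integer edge weights and a demand at each node. An orientation is \emph{valid} if the total weight entering each node equals its demand.

Build a graph $\Gamma$ with nodes $u,u'$ for each element $u$ and nodes $Y,Y'$ for each set $Y$. For $u\in Y$, add edges $uY$ and $u'Y'$ of weight $1$. Add an edge $YY'$ of weight $|Y|$. The demand is $|Y|$ at $Y$ and $Y'$, it is $1$ at $u$, and it is $\deg(u')-1$ at $u'$.

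Call $Y$ chosen if $YY'$ enters $Y$. The demands at $Y$ and $Y'$ hold exactly when the edges $uY$ enter $u$ for chosen $Y$ only, and the edges $u'Y'$ enter $u'$ for unchosen $Y$ only. Valid orientations therefore correspond to exact covers, and there is just one.

For the $j$th chosen variable, let $u_j$ be its element and $Y_j$ the set for value $1$. The direction of $u_jY_j$ gives the value of the variable. Add a new path with as many edges as $\Gamma$, with endpoints $o,o'$, and add the edges $u_jo$ and $o'Y_j$ for all $j\le g$. All new weights and demands are $1$. The resulting simple graph $\Gamma^+$ has $\Theta(n)$ edges, bounded degrees and bounded weights. At least a third of its edges lie on the new path.

\emph{Layer $j$} is the subgraph obtained from $\Gamma$ by rerouting $u_jY_j$ through the new path. It has exactly one valid orientation. In that orientation the path is directed consistently, and its direction gives the value of the $j$th variable.

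\emph{Step 2: a compact embedding.} A \emph{corner} of an edge $uv$ is a nonconstant map $\chi:\{1,\dots,d\}\to\{u,v\}$. Given maps $\pi_1,\dots,\pi_d$ from the nodes to $\{0,\dots,q-1\}$, place $\chi$ at the point $(\pi_i(\chi(i)))_{i\le d}$. All lines below are parallel to a coordinate axis.

\begin{lemma}\label{lem:emb}
In expected polynomial time one can find such maps, with $q=O(n^{1/(d-1)}\log n)$, that have the following property. If two corners $\chi,\chi'$ of edges of $\Gamma^+$ lie on one line in direction $i$, then $\chi(i')=\chi'(i')$ for all $i'\ne i$.
\end{lemma}
\begin{IEEEproof}
First choose provisional coordinates $\pi_i^0(u)$ independently and uniformly from $\lceil n^{1/(d-1)}\rceil$ values. A corner lies on a given line with probability at most $1/n$. Since degrees are bounded, the $O(n)$ corners split into $O(1)$ classes whose members use disjoint nodes and so are placed independently. There are $O(n)$ lines. By the Chernoff bound, with probability at least $1/2$ every line contains $O(\log n)$ corners. Repeat until this holds.

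Say that two distinct nodes conflict if they are values of corners, possibly equal, that lie on a common line. Each node has $O(\log n)$ conflicts. Color the nodes greedily with $O(\log n)$ colors so that conflicting nodes differ, and let $\pi_i(u)$ encode the pair $(\pi_i^0(u),\mathrm{color}(u))$.

If $\chi,\chi'$ now share a line in direction $i$, they also shared a provisional line. For $i'\ne i$, the nodes $\chi(i')$ and $\chi'(i')$ have the same color, so they are equal.
\end{IEEEproof}

Distinct corners thus occupy distinct points, and we identify corners with their points. A line in direction $i$ through a corner $\chi$ is of one of two types. If $\chi$ is nonconstant off $i$, the line contains exactly two corners, both of the same edge; we call it an \emph{inner line}. If $\chi$ equals $u$ off $i$, the line contains exactly one corner of each edge at $u$, and no others; we call it a \emph{line of $u$}.

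Give each corner $r$ the weight $\mu(r)$ of its edge. For layer $j$, consider labelings $z_j$ of the corners by $0$ and $1$, and prescribe the sums of $\mu z_j$ along lines. On an inner line, the sum is the weight of the edge if that edge is in layer $j$, and $0$ otherwise. On a line of $u$, the sum is the demand of $u$.

Exactly one labeling has these sums. Indeed, every corner lies on an inner line, so edges outside the layer are labeled $0$. The corners of an edge $uv$ in the layer form a $d$-cube with two opposite vertices removed, which is connected. The inner lines force their labels to alternate with the parity of $|\chi^{-1}(v)|$, which leaves two choices. Since $d$ is odd, the corners on lines of $u$ carry one label and those on lines of $v$ carry the other. Direct the edge toward the end labeled $1$. The remaining sums say exactly that this orientation is valid.

Write $z(r)=(z_1(r),\dots,z_g(r))$ for these unique labelings. At any corner $r$ of the new path, $z(r)$ determines the values of all $g$ chosen variables.

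\emph{Step 3: the spectral instance.} Let $p_1,\dots,p_g$ be the first $g$ primes, and let $p$ be their product. Put $M_*=(C_1n)^{1/(a+b-1)}$. By Bertrand's postulate, we can choose further distinct primes $q_1,\dots,q_d,Q_1,Q_2$ with $q\le q_i=O(q)$ and
\[
M_*^{1-b}\le Q_1\le C_2M_*^{1-b},\qquad M_*/C_2\le M:=p\,q_1\cdots q_d\,Q_1Q_2\le M_* .
\]
Here $C_2$ depends only on $g$ and $d$. The choice of $d$ gives $q^d=o(M_*^b)$, so $Q_2\to\infty$.

Each frequency of the Fourier grid has a unique representation
\[
f=\sum_{j\le g}\frac{e_j}{p_j}+\sum_{i\le d}\frac{r_i}{q_i}+\frac{s_1}{Q_1}+\frac{s_2}{Q_2}\pmod 1,
\]
in which each numerator is a residue modulo its denominator. Set $\beta^*(e,r,s_1,s_2)=\mu(r)$ if $r$ is a corner, $e=z(r)$ and $s_2=0$. Set it to $0$ otherwise. Then $k=O(nQ_1)=O(M_*^a/C_1)$, so $k\le M^a$ when the constant $C_1$ is large. Also $M^{a+b-1}\le C_1n$.

A time $t$ is observed if at least one of the following holds:
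\begin{enumerate}
\item[(a)] $Q_1\nmid t$;
\item[(b)] $p\mid t$;
\item[(c)] $q_i\,p/p_j$ divides $t$ for some $i$ and $j$.
\end{enumerate}
Thus $1\le m\le M/Q_1\le M^b$. In case (a), $x(t)=0$. In case (b), $x(t)$ does not depend on $z$. In case (c), it depends on $z$ only through the sums of $\mu z_j$ along lines in direction $i$, and these are prescribed. So $\bX\bb^*$ is computable.

\emph{Step 4: separation.} Let $\bb$ satisfy the hypothesis of \eqref{margin}. We first show that it is supported on the Fourier grid. Put $R=q_1\cdots q_dQ_1$. The $k$ numbers $pf$, $f\in S$, are distinct multiples of $1/R$ modulo $1$. Consider the Hankel matrix
\[
\bs H=[x(p(i+i'))]_{0\le i<2R,\ 0\le i'<R}.
\]
Its entries are observed, by (b) and $Q_2\ge3$. Its columns are $R$-periodic, and it has $k$ singular values of at least $\sqrt2R/\sqrt M$.

The matrix $\bs H'$ formed in the same way from $\bb$ satisfies $\|\bs H-\bs H'\|\le\sqrt RD^{-2}$. It therefore has rank exactly $k$, and its $k$th singular value is at least $R/\sqrt M$. Its range must be the span of the vectors $\bs c_f=[\ee(pft)]_{0\le t<2R}$, $f\in\mathrm{supp}\,\bb$. Writing $\bs c_f=\bs H'\bv$ with $\|\bv\|\le\|\bs c_f\|\sqrt M/R$, we get $\|\bs c_f-\bs H\bv\|\le D^{-3/2}\|\bs c_f\|$.

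On the other hand, the distance from $\bs c_f$ to the $R$-periodic vectors is $|\sin(\pi pRf)|\,\|\bs c_f\|$. This is at least $(2/D)\|\bs c_f\|$ unless $pRf$ is an integer. So $pRf$ is an integer, and $f$ lies on the Fourier grid.

Now take $\bb'$ from \eqref{close}. The difference $\bb'-\bb^*$ is a combination of the functions $f\mapsto\ee(-ft)$ with $t$ missing. By (a), (b) and (c) respectively, this difference
\begin{enumerate}
\item[(a$'$)] does not depend on $s_1$;
\item[(b$'$)] sums to zero over $e$;
\item[(c$'$)] sums to zero over $r_i$ and all $e_{j'}$ with $j'\ne j$, for every $i$ and $j$.
\end{enumerate}
For a corner $r$ and a value $s_1$, call the set of all frequencies $(e,r,s_1,0)$ a \emph{fiber}. There are $k$ disjoint fibers. By (b$'$) and \eqref{close}, the sums of $\bb$ over the fibers differ from the weights $\mu(r)\ge1$ by less than $1/10$ in total. So $\bb$ has exactly one nonzero entry in each fiber and none elsewhere. By (a$'$), its position $e=z'(r)$ does not depend on $s_1$.

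Fix a line, a layer $j$ and a residue modulo $p_j$. By (c$'$), the total weight of the corners on the line at which $z_j'$ equals this residue differs from the corresponding total for $z_j$ by less than $1/5$. Both totals are integers, so they are equal. Hence $z_j'$ takes only the values $0$ and $1$, and it has the prescribed sums. By Step 2, $z'=z$. This proves \eqref{margin}.

\emph{Step 5: the remaining conditions.} The amplitudes are bounded positive integers. The samples in (b) alone give $\bSig_S\succeq\bI/p$.

The true atoms have period $pR=M/Q_2$. For large $n$, complete double periods cover at least half of the $M_0$ rows of $\bs\Psi$. Restricting to those rows gives $\theta_0\ge1/\sqrt2$. On the same rows, an atom with $f\notin S$ is orthogonal to the true atoms if $pRf$ is an integer. Otherwise, as in Step 4, its relative distance from the $pR$-periodic vectors is at least $2/D$. Thus $\theta_1\ge1/D$. So \eqref{sr} holds, and the instance is regular.

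\emph{Step 6: solving the formula.} Suppose that an algorithm as in (ii) exists, and run it on simulated data. At least $k/3$ fibers belong to corners of the new path. If the output has at most $\vartheta k$ frequencies, one of these fibers contains at most $3\vartheta$ of them. They give at most $3\vartheta$ candidate assignments of the $g$ chosen variables. With probability at least $2/3-o(1)$, the true assignment is among them.

Repeat this $O(\log n)$ times with fresh noise, treating oversized outputs as empty. Keep the candidates that occur in more than half of the runs. At most $6\vartheta$ remain, and they include the true one with probability at least $1-n^{-2}$.

Cover the variables by $\lceil n/g\rceil$ groups of size $g$, apply this procedure to each group, and test all combinations of candidates. Since $D=n^{O(1)}$, this finds the solution with probability $1-o(1)$ in time
\[
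n^{O(1)}\big(e^{cC_1n}+(6\vartheta)^{\lceil n/g\rceil}\big).
\]
For small $c$ this is $O(2^{c_1n})$, a contradiction.

\end{document}
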